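# Sharp Performance Bounds for Problem-Dependent Scenario Reduction in Two-stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case order of the problem-dependent divergence of Bertsimas and Mundru when $n$ scenarios in the unit ball of $\mathbb R^d$ are reduced to $m$, and decisions lie in the unit ball of $\mathbb R^{d_z}$. For normalized piecewise bilinear costs with $k$ pieces on a convex set, the known bound is $\sqrt{(n-m)/(n-1)}$. For fixed $d,d_z\ge2$ we show that the true order is $\frac{n-m}{n}m^{-2/\kappa}$, where $\kappa=\min\{d,d_z-1\}$ if $k=1$ and $\kappa=\min\{2d-1,2d_z-2\}$ for every $k\ge2$. For costs with a smooth term and a Lipschitz recourse term that has $\ell$ rows and $s$ random parameters in its technology matrix, the same order holds with $\kappa=r+\min\{r,\ell+s\}$ and $r=\min\{d,d_z\}$. The upper bounds have absolute constants and use only observed scenarios. The lower bounds allow arbitrary new scenarios. The worst case includes the rule that breaks ties between optimal decisions. We show that ties are not needed if $k=1$, if $s=0$, or if $d_z\ge d+3$ and only observed scenarios may be kept.

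**Key words:** scenario reduction, problem-dependent divergence, two-stage stochastic optimization, worst-case bounds

## 1. Introduction

A planner who must commit to a decision before demands or prices are known often has more recorded scenarios than a solver can handle. Given a cost $c$, a feasible set $\mathcal Z$ and observations $\xi^1,\dots,\xi^n$, the problem to be solved is

$$\min_{z\in\mathcal Z}\ \frac1n\sum_{i=1}^n c(z;\xi^i).$$

Scenario reduction replaces the observations by $m<n$ weighted scenarios. Bertsimas and Mundru (2023) proposed to compare two scenarios by the loss incurred when their optimal decisions are exchanged. They choose the reduced distribution that minimizes the resulting transportation cost, and denote the minimum by $\mathbb C^2$.

Their performance bounds (Theorems 3 and 4 of that paper) limit $\mathbb C^2$ when scenarios and decisions lie in unit balls. Consider the piecewise bilinear cost

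$$c(z;\xi)=f'z+\max_{1\le j\le k}z'A_j\xi,\qquad \|f\|+\max_j\|A_j\|\le1. \tag{1}$$

The normalization loses nothing, since $\mathbb C^2$ is proportional to the scale of the cost. For this cost their bound is

$$\mathbb C^2\le\sqrt{\frac{n-m}{n-1}}. \tag{2}$$

For costs that grow at most quadratically around their minimizers, with constant $M$, it is $M(n-m)/(n-1)$. The argument assumes that optimal decisions are unique and that each cluster center in decision space is optimal for some scenario.

The method is intended for $m$ equal to one or two percent of $n$. In that range both bounds are within two percent of their values at $m=1$. They do not tell us how many scenarios a given accuracy requires, or which features of the problem determine that number. We answer both questions in the worst case.

### 1.1. Contributions

All statements below concern normalized costs, with observations and decisions in unit balls.

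1. For the cost (1) on a convex set, with fixed $d,d_z\ge2$, we show that the worst-case error has order $\frac{n-m}{n}m^{-2/\kappa}$ for all $1\le m<n$, and we identify $\kappa$ (Theorem 1). Two pieces already give the same exponent as arbitrarily many. We also give a dimension-free bound that is strictly smaller than (2) for $2\le m<n$. Neither upper bound needs the two assumptions mentioned above.

2. For a smooth cost plus a Lipschitz recourse term, we find how the exponent depends on the second stage (Theorem 2). The effective dimension $\kappa$ equals $r=\min\{d,d_z\}$ without recourse. Each recourse row and each random parameter of the technology matrix adds one, up to a maximum of $2r$. The upper bound needs no convexity, so it covers integer first-stage decisions.

3. The lower bounds for $k\ge2$ and for a random technology matrix use a particular choice among optimal decisions. We show that this choice is unnecessary when only observed scenarios may be kept and $d_z\ge d+3$. For arbitrary new scenarios in the setting of Theorem 2, with $\ell+s\le d$ and sufficiently large $d_z$, we prove a lower bound that holds for every choice and has $\kappa-s2^{-\ell}$ in place of $\kappa$ (Theorem 3).

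### 1.2. Related Work

Scenario reduction by mass transportation goes back to Dupačová et al. (2003). Rujeerapaiboon et al. (2022) prove the dimension-free Wasserstein bounds from which Bertsimas and Mundru derive theirs. Two later papers study problem-dependent transportation costs. Peyrousset and Tran (2026) prove stability of the optimal value when the transportation cost dominates the change in recourse cost. Werner et al. (2026) use a one-sided regret and show that forward selection then picks the best single observed scenario. We know of no worst-case rate in $m$ for the divergence, and of no matching lower bound.

Rates for powers of a norm are classical in quantization (Graf and Luschgy 2000). Boutoille and Pagès (2026) obtain asymptotics for Bregman divergences of smooth, strictly convex functions. These results do not apply to (1), where the optimal decision can jump and the cost has kinks.

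Our upper bounds borrow the idea of covering the sum of a point and a gradient or normal vector. It is due to Minty (1962) for monotone operators, and to Dudley (1974) and Bronshtein and Ivanov (1975) for convex bodies. What we add is the identification of the directions in which recourse forces a finer cover.

Our main lower bound uses a quadratic form with a definite Galois conjugate, a device familiar from arithmetic groups (Borel 1963). We evaluate it on part of a model set in the sense of Meyer (1972); Sargent (2017) studies quadratic forms on such sets. The closest construction is that of Pohoata (2026), who uses number fields to build point–line pairs in the plane with every point far from every other line. We need a two-sided separation of point–hyperplane pairs in every dimension, and we must also control scenarios outside the sample.

### 1.3. Notation

Vector norms are Euclidean, matrix norms are spectral, and a prime denotes transposition. The closed unit ball of $\mathbb R^e$ is $\mathbb B^e$. The standard basis vectors are $\mathbf e_1,\mathbf e_2,\dots$, and $\mathbf e_0=0$. Constants implied by $O(\cdot)$ are absolute.

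### 1.4. Structure of the paper

Section 2 recalls the divergence and the reduction problems. Section 3 describes the two problem classes and states the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Problem-dependent divergence

An *instance* consists of a set $\mathcal Z\subseteq\mathbb B^{d_z}$, a cost $c$, and a selection $z^*(\xi)\in\arg\min_{z\in\mathcal Z}c(z;\xi)$ for every $\xi\in\mathbb R^d$. It is *convex* if $\mathcal Z$ is convex and compact and every $c(\cdot;\xi)$ is convex.

**Definition 1** (Bertsimas and Mundru 2023). For scenarios $\xi,\zeta$ with $z=z^*(\xi)$ and $w=z^*(\zeta)$, let

$$d_S(\xi,\zeta)=\tfrac12\big[c(w;\xi)-c(z;\xi)\big]+\tfrac12\big[c(z;\zeta)-c(w;\zeta)\big].$$

Both brackets are nonnegative. We call the first one the *regret* of $w$ at $\xi$.

### 2.2. Scenario reduction

Let $\mathbb P_n$ be the empirical distribution of $\xi^1,\dots,\xi^n\in\mathbb B^d$, where repetitions are allowed. The reduced probabilities are free, so an optimal transportation plan sends each observation to its cheapest retained scenario.

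**Definition 2.** The continuous reduction error is

$$\mathbb C^2(\mathbb P_n,m)=\inf_{\zeta^1,\dots,\zeta^m\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\min_{1\le j\le m}d_S(\xi^i,\zeta^j).$$

The discrete reduction error $\mathbb D^2(\mathbb P_n,m)$ is defined in the same way, with every $\zeta^j$ taken from the sample. For a class $\mathcal K$ of instances, $\mathbb C^2(m,n;\mathcal K)$ and $\mathbb D^2(m,n;\mathcal K)$ are the suprema of these errors over all instances in $\mathcal K$ and all samples of size $n$.

Clearly $\mathbb C^2\le\mathbb D^2$. We therefore bound $\mathbb D^2$ from above and $\mathbb C^2$ from below.

## 3. Performance Bounds

### 3.1. Problem Setting

**Definition 3.** The class $\mathcal B_k$ consists of the convex instances with a cost of the form (1).

**Definition 4.** Let $\ell\ge0$ and $0\le s\le d$, with $s=0$ if $\ell=0$. The class $\mathcal T_{\ell,s}$ consists of the instances with

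$$c(z;\xi)=f(z)+b(z;\xi)+\Psi\big(R\xi-A(\xi)z\big),\qquad A(\xi)=A^0+\sum_{p=1}^s\xi_pA^p,$$

where $f$ and $\mathcal Z\subseteq\mathbb B^{d_z}$ are arbitrary and the following conditions hold.

a. The function $b$ is twice continuously differentiable, and its Hessian has norm at most 1 on $\mathbb B^{d_z}\times\mathbb B^d$.

b. The function $\Psi:\mathbb R^\ell\to\mathbb R$ is 1-Lipschitz.

c. We have $\|R\|\le1$, $\|A^0\|\le1$, and $\|\sum_px_pA^p\|\le\|x\|$ for all $x\in\mathbb R^s$.

Up to scaling, this class contains two-stage linear problems with fixed, relatively complete recourse. Indeed, whenever $\min\{g'y:Wy\ge u,\ y\ge0\}$ is finite, it equals the maximum of $\lambda'u$ over the vertices of the dual polyhedron. This maximum is Lipschitz in $u$. The term $b$ accommodates, for example, random first-stage prices.

### 3.2. Main results

In the following theorems $1\le m<n$, and $\gamma_0,C_0$ are positive absolute constants.

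**Theorem 1.** *Let $d,d_z\ge2$, and put*

$$\kappa=\begin{cases}\min\{d,\ d_z-1\},&k=1,\\ \min\{2d-1,\ 2d_z-2\},&k\ge2.\end{cases}$$

*Then*

$$\frac{\gamma_0}{\kappa^3}\,\frac{n-m}{n}\,m^{-2/\kappa}\le\mathbb C^2(m,n;\mathcal B_k)\le\mathbb D^2(m,n;\mathcal B_k)\le C_0\,\frac{n-m}{n}\,m^{-2/\kappa}.$$

*For $k=1$ the lower bound holds without the factor $\kappa^{-3}$, on instances with unique optimal decisions. Moreover, $\mathbb C^2(m,n;\mathcal B_k)\le(n-m+1)/n$ for every $k$.*

The function $(u+1)^2/u$ is strictly increasing for $u\ge1$. Comparing $u=n-m$ with $u=n-1$ shows that the last bound equals (2) at $m=1$ and is strictly smaller for $2\le m<n$.

**Theorem 2.** *Let $r=\min\{d,d_z\}$ and $\kappa=r+\min\{r,\ell+s\}$. Then*

$$\frac{\gamma_0}{(s+1)^3}\,\frac{n-m}{n}\,m^{-2/\kappa}\le\mathbb C^2(m,n;\mathcal T_{\ell,s})\le\mathbb D^2(m,n;\mathcal T_{\ell,s})\le C_0\,\frac{n-m}{n}\,m^{-2/\kappa}.$$

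*The lower bound holds on convex instances. For $s=0$ these instances have unique optimal decisions.*

Thus, in fixed dimensions and as $\epsilon\to0$, the number of scenarios needed to guarantee error $\epsilon$ for every sample size has order $\epsilon^{-\kappa/2}$. The next result limits the role of ties.

**Theorem 3.** *(a) If $d_z\ge d+3$, the lower bounds on $\mathbb D^2$ in Theorems 1 and 2 hold on convex instances in which $\mathcal Z$ is a polytope and every observation has a unique optimal decision.*

*(b) Let $\ell,s\ge1$, $\ell+s\le d$ and $d_z\ge d+s\ell+1$, and put $\kappa'=d+\ell+s-s2^{-\ell}$. There are a convex problem satisfying Definition 4 and a sample such that, for every selection $z^*$,*

$$\mathbb C^2(\mathbb P_n,m)\ge\gamma(\ell,s)\,\frac{n-m}{n}\,m^{-2/\kappa'},$$

*where $\gamma(\ell,s)>0$ depends only on $\ell$ and $s$.*

## 4. Upper Bounds

### 4.1. Reduction by partitioning

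**Proposition 1.** *Suppose that $d_S\le C_2$ on $\mathbb B^d\times\mathbb B^d$. Suppose also that, for every $\delta\in(0,1]$, the ball $\mathbb B^d$ has a partition into at most $(C_1/\delta)^\kappa$ cells within which $d_S\le C_2\delta^2$. Then*

$$\mathbb D^2(\mathbb P_n,m)\le C_1^2C_2\,\frac{n-m}{n}\,m^{-2/\kappa}.$$

*Proof.* Put $\delta=C_1m^{-1/\kappa}$, and use a single cell if $\delta>1$. There are at most $m$ cells. Retain one observation from each occupied cell, and add further observations until $m$ indices are retained. These contribute zero, and each of the other $n-m$ contributes at most $C_2\delta^2$. $\square$

We use standard volume estimates. For $0<\eta\le1$, a maximal $\eta$-separated subset of $\mathbb B^e$ has between $\eta^{-e}$ and $(3/\eta)^e$ points. For $e\ge2$, such a subset of the unit sphere has at most $2e(1+2/\eta)^{e-1}\le(12/\eta)^{e-1}$ points.

The boundary of a compact convex subset of $\mathbb B^e$ is the image of the sphere under the nearest-point map, which is 1-Lipschitz. It is therefore also covered by $(12/\eta)^{e-1}$ balls of radius $\eta$.

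Let $\phi$ be a function of the scenario with values in $\lambda\mathbb B^e$, where $\lambda=O(1)$. To *resolve $\phi$ at scale $\eta$* means to refine the current partition so that, on each cell, $\phi$ stays within $\lambda\eta$ of one point of $\lambda\mathbb B^e$. This multiplies the number of cells by at most $(3/\eta)^e$. If the values lie on the boundary of a convex subset of that ball, the factor is at most $(12/\eta)^{e-1}$.

Fix $\xi,\zeta\in\mathbb B^d$ with decisions $z,w$. Write $\Delta\phi=\phi(\xi)-\phi(\zeta)$, so that $\Delta z=z-w$. For a function $F(z;\xi)$, put

$$\Box F=F(w;\xi)-F(z;\xi)+F(z;\zeta)-F(w;\zeta).$$

Then $2d_S=\Box c$, and $\Box$ annihilates any term that depends on only one argument. Finally, for vectors $a,u$ and an orthogonal projection $\Pi$,

$$a'u\le\|\Pi a\|\,\|u\|+\tfrac14\|(I-\Pi)(a+u)\|^2. \tag{3}$$

To see this, apply the Cauchy–Schwarz inequality on the range of $\Pi$, and the inequality $4a'u\le\|a+u\|^2$ on its complement.

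### 4.2. Two-stage costs

*Proof of the upper bound in Theorem 2.* Let $\Phi(z;\xi)=\Psi(R\xi-A(\xi)z)$, so that $2d_S=\Box b+\Box\Phi$. Affine terms do not affect $\Box b$. We may thus assume $\nabla b(0;0)=0$, which gives $\|\nabla b\|\le\sqrt2$ on the product of the balls. Since $\|A(\xi)\|\le2$, the function $b+\Phi$ is 4-Lipschitz in $z$. Hence

$$d_S\le4\|\Delta z\|\le8. \tag{4}$$

We construct two partitions.

*A partition governed by $d$.* Put $u(\xi)=\xi-\nabla_\xi b(z^*(\xi);\xi)$, so that $\|u\|\le3$. Taylor's theorem gives

$$\begin{aligned}b(w;\xi)-b(w;\zeta)&\le\nabla_\xi b(w;\zeta)'\Delta\xi+\tfrac12\|\Delta\xi\|^2,\\ b(z;\zeta)-b(z;\xi)&\le-\nabla_\xi b(z;\xi)'\Delta\xi+\tfrac12\|\Delta\xi\|^2.\end{aligned}$$

Adding these, we get $\Box b\le\Delta\xi'\Delta u$.

Let $\Pi$ project onto a subspace of dimension $e=\min\{d,\ell+s\}$ that contains the rows of $R$ and the vectors $\mathbf e_1,\dots,\mathbf e_s$. For a fixed decision, $\Phi$ changes by at most $2\|\Pi\Delta\xi\|$ between $\xi$ and $\zeta$. Thus $\Box\Phi\le4\|\Pi\Delta\xi\|$, and (3) yields

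$$2d_S\le10\|\Pi\Delta\xi\|+\tfrac14\|(I-\Pi)\Delta(\xi+u)\|^2.$$

Resolve $\Pi\xi$ at scale $\delta^2$ and $(I-\Pi)(\xi+u)$ at scale $\delta$. Within each cell $d_S=O(\delta^2)$. The number of cells is at most

$$(3/\delta^2)^e(3/\delta)^{d-e}\le(3/\delta)^{d+e}.$$

*A partition governed by $d_z$.* If $\ell+s\ge d_z$, resolve $z^*$ at scale $\delta^2$. This uses at most $(3/\delta)^{2d_z}$ cells, and (4) gives $d_S=O(\delta^2)$.

Otherwise, first resolve $(\xi_1,\dots,\xi_s)$ at scale $\delta$. On each resulting cell, $A(\xi)$ is within $\delta$ of a fixed matrix $\bar A$ with $\|\bar A\|\le2$. On that cell, let $\Pi$ project onto an $\ell$-dimensional subspace containing the rows of $\bar A$. Then

$$\Box\Phi\le\|A(\xi)\Delta z\|+\|A(\zeta)\Delta z\|\le4\|\Pi\Delta z\|+2\delta\|\Delta z\|\le4\|\Pi\Delta z\|+\delta^2+\|\Delta z\|^2.$$

Put $v(\xi)=2z^*(\xi)-\nabla_zb(z^*(\xi);\xi)$, so that $\|v\|\le4$. Taylor's theorem in the decision variable gives $\Box b+\|\Delta z\|^2\le\Delta z'\Delta v$. By (3),

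$$2d_S\le12\|\Pi\Delta z\|+\tfrac14\|(I-\Pi)\Delta(z+v)\|^2+\delta^2.$$

Resolve $\Pi z^*$ at scale $\delta^2$ and $(I-\Pi)(z^*+v)$ at scale $\delta$. Again $d_S=O(\delta^2)$ within cells. Their number is at most

$$(3/\delta)^{s+2\ell+(d_z-\ell)}=(3/\delta)^{d_z+\ell+s}.$$

The two exponents are $d+\min\{d,\ell+s\}$ and $d_z+\min\{d_z,\ell+s\}$. The smaller one is $\kappa$, and Proposition 1 completes the proof. $\square$

**Remark 1.** These partitions are computed from the pairs $(\xi^i,z^*(\xi^i))$ and the problem data. They require the $n$ single-scenario solutions, but none of the pairwise evaluations of the recourse cost that define $d_S$.

### 4.3. Piecewise bilinear costs

*Proof of the upper bounds in Theorem 1.* Let $G(z;\xi)=\max_jz'A_j\xi$. On the unit balls, $c$ and $G$ are 1-Lipschitz in each argument. In particular, $d_S\le\|\Delta z\|\le2$. We verify the hypothesis of Proposition 1 for each of the four exponents.

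*Exponent $d$ for $k=1$.* This is the first partition of Section 4.2, since $\mathcal B_1\subseteq\mathcal T_{0,0}$.

*Exponent $d_z-1$ for $k=1$.* Put $g(\xi)=-f-A_1\xi$, so that $\|g\|\le1$. The scenarios with $g=0$ form one cell, on which $d_S=0$. For the others, $\nu=g/\|g\|$ is an outer unit normal of $\mathcal Z$ at $z^*$. Both regrets are nonnegative, so

$$2d_S=g(\xi)'(z-w)+g(\zeta)'(w-z)\le\Delta\nu'\Delta z\le\tfrac14\|\Delta(z+\nu)\|^2.$$

The point $z^*+\nu$ lies on the boundary of $\mathcal Z+\mathbb B^{d_z}$. Resolve it at scale $\delta$.

*Exponent $2d-1$ for any $k$.* Write $\xi=\rho\omega$ with $0\le\rho\le1$ and $\|\omega\|=1$. Resolve $\omega$ at scale $\delta^2$, which contributes $2d-2$ to the exponent. On a cell with center $\omega^0$, homogeneity gives $|G(z;\xi)-\rho G(z;\omega^0)|\le\delta^2$ for all $z\in\mathcal Z$. With $\psi(\xi)=-G(z^*(\xi);\omega^0)$, we obtain

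$$2d_S\le\Delta\rho\,\Delta\psi+4\delta^2\le\tfrac14\big(\Delta(\rho+\psi)\big)^2+4\delta^2.$$

Now resolve the scalar $\rho+\psi$ at scale $\delta$.

*Exponent $2d_z-2$ for any $k$.* Divide the scenarios into three groups. Those with $z^*=0$ form one cell. For those with a nonzero $z^*$ on the boundary of $\mathcal Z$, resolve $z^*$ at scale $\delta^2$.

In the last group, $z=z^*(\xi)$ is a nonzero interior point. Since $c(\lambda z;\xi)=\lambda c(z;\xi)$ for $\lambda>0$, optimality forces $c(z;\xi)=0$. Hence $c(\cdot;\xi)\ge0$ on $\mathcal Z$. Let $z^+=\lambda z$, with $\lambda\ge1$, lie on the boundary, and note that $c(z^+;\xi)=0$. Two scenarios in this group satisfy

$$2d_S=c(w;\xi)+c(z;\zeta)\le c(w^+;\xi)+c(z^+;\zeta)\le2\|z^+-w^+\|.$$

Resolve $z^+$ at scale $\delta^2$. The three groups together use at most $3(12/\delta^2)^{d_z-1}$ cells.

*The dimension-free bound.* Since $G(\cdot;0)=0$, we have

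$$2d_S(\xi,0)=G(z^*(0);\xi)-G(z^*(\xi);\xi)\le2.$$

Retaining the origin and $m-1$ observations gives $\mathbb C^2\le(n-m+1)/n$. $\square$

**Remark 2.** Theorem 3 of Bertsimas and Mundru (2023) assumes $c(z;\xi)-c(z^*(\xi);\xi)\le\frac M2\|z-z^*(\xi)\|^2$. This case reduces to ordinary quantization, because $d_S\le\frac M2\|\Delta z\|^2$. Resolving $z^*$ at scale $\delta$ gives $\mathbb D^2\le18M\frac{n-m}{n}m^{-2/d_z}$, with no assumption on the range of $z^*$.

## 5. Lower Bounds

### 5.1. Isolated sets

The divergence has no triangle inequality. Observations that are far from each other could therefore all be close to one new scenario. The following notion excludes this.

**Definition 5.** A finite set $X$ of scenarios is *$\epsilon$-isolated* if, for every $\zeta\in\mathbb R^d$, at most one $\xi\in X$ satisfies $d_S(\xi,\zeta)<\epsilon$.

**Proposition 2.** *Let $\kappa\ge1$ and $\gamma>0$. Suppose that, for every integer $K\ge1$, some instance in $\mathcal K$ has a $(\gamma/K)$-isolated set of at least $K^{\kappa/2}$ points in $\mathbb B^d$. Then*

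$$\mathbb C^2(m,n;\mathcal K)\ge\frac{\gamma}{32}\,\frac{n-m}{n}\,m^{-2/\kappa}.$$

*Proof.* Put $N=\min\{n,2m\}$ and $K=\lceil N^{2/\kappa}\rceil\le8m^{2/\kappa}$. Form a sample from $N$ points of the isolated set, each repeated at least $\lfloor n/N\rfloor$ times. Any $m$ scenarios leave at least $N-m$ of these points at divergence at least $\gamma/K$. Their mass is at least $(n-m)/n$ if $N=n$, and at least $m\lfloor n/(2m)\rfloor/n\ge1/4$ otherwise. $\square$

**Proposition 3.** *Let $\mathcal Z=\frac12\mathbb B^e$. The following costs have unique optimal decisions, and have isolated sets in $\frac12\mathbb B^e$ as stated.*

*(a) The cost $c(v;\omega)=\frac12\|v\|^2-v'\omega$ has a $1/(64K)$-isolated set of at least $K^{e/2}$ points.*

*(b) The cost $c(\tau;t)=\|t-\tau\|$ has a $1/(8K)$-isolated set of at least $K^e$ points.*

*Proof.* In both cases the optimal decision is the projection of the scenario onto $\mathcal Z$. For $\xi\in\mathcal Z$, the regret of $z^*(\zeta)$ at $\xi$ gives $d_S\ge\frac14\|\xi-z^*(\zeta)\|^2$ in (a) and $d_S\ge\frac12\|\xi-z^*(\zeta)\|$ in (b). Take a maximal subset of $\mathcal Z$ with separation $1/(2\sqrt K)$ in (a) and $1/(2K)$ in (b). At most one of its points is closer to $z^*(\zeta)$ than half the separation. $\square$

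### 5.2. A single row with random technology

Proposition 3(b) uses $e$ recourse rows to isolate $K^e$ points. We now show that one row suffices if its coefficients are random.

Let $\theta=2^{1/4}$. For $a\in\mathbb Z[\theta]$, let $\bar a$ and $\tilde a$ be the images of $a$ under the embeddings $\theta\mapsto-\theta$ and $\theta\mapsto\mathrm i\theta$. Both maps are additive, and we apply them to vectors coordinatewise.

**Proposition 4.** *(a) Every nonzero $a\in\mathbb Z[\theta]^s$ satisfies $|a'\bar a|\ge\big(\sum_p|\tilde a_p|^2\big)^{-1}$.*

*(b) For each integer $K\ge1$ there is a set $\Lambda\subset\mathbb Z[\theta]$ of $K$ numbers, at mutual distances at least 2, such that $|a|\le8K$, $|\bar a|\le3$ and $|\tilde a|\le3$ for all $a\in\Lambda$.*

*Proof.* (a) Write $a_p=\alpha_p+\theta\beta_p$ with $\alpha_p,\beta_p\in\mathbb Z[\sqrt2]$. Then

$$a'\bar a=\sum_p(\alpha_p^2-\sqrt2\,\beta_p^2)=P+Q\sqrt2$$

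for some integers $P,Q$. Let a star denote the conjugation $\sqrt2\mapsto-\sqrt2$. Since $\tilde a_p=\alpha_p^\star+\mathrm i\theta\beta_p^\star$,

$$P-Q\sqrt2=\sum_p\big((\alpha_p^\star)^2+\sqrt2\,(\beta_p^\star)^2\big)=\sum_p|\tilde a_p|^2>0.$$

Thus $(P,Q)\ne(0,0)$. The product $P^2-2Q^2$ of the two displayed numbers is a nonzero integer, which proves (a).

(b) For $h=0,\dots,K-1$, let $a(h)=\sum_{j=0}^3n_j\theta^j$, where $n_j$ is an integer nearest to $2h\theta^{-j}$. If each $n_j$ were replaced by $2h\theta^{-j}$, the sums defining $a(h)$, $\bar a(h)$ and $\tilde a(h)$ would equal $8h$, $0$ and $0$. Rounding changes each sum by at most $\frac12(1+\theta+\theta^2+\theta^3)<3$. The numbers $a(h)$ therefore have the required properties. $\square$

**Proposition 5.** *Let $s\ge0$ and $K\ge1$ be integers, and consider the cost*

$$c(y,\tau;x,t)=|t-\tau-x'y|,\qquad x,y\in\mathbb R^s,\quad t,\tau\in\mathbb R.$$

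*There are a box $\mathcal Z\subset\frac12\mathbb B^{s+1}$ and a selection $z^*$ for which some set of $K^{s+1}$ scenarios in $\frac12\mathbb B^{s+1}$ is $10^{-8}(s+1)^{-3}K^{-1}$-isolated. Each of these scenarios has optimal value zero.*

*Proof.* For $s=0$ this follows from Proposition 3(b), so let $s\ge1$. We normalize at the end. Put

$$T=105sK,\qquad\mathcal Z=[-6,6]^s\times[-T,T],\qquad h(y,\tau;x,t)=t-\tau-x'y.$$

We describe a scenario by the coordinates $u_p=t-x'\mathbf e_p$ for $p=0,\dots,s$. Let $X$ consist of the $K^{s+1}$ scenarios whose coordinates $u_p$ all lie in $\Lambda$.

For $\xi^i=(x^i,t^i)\in X$, each $x^i_p$ is a difference of two elements of $\Lambda$. Hence $|x_p^i|\le16K$, and

$$|t^i-y'x^i|\le8K+96sK\le T-1\quad\text{for all }y\in[-6,6]^s. \tag{5}$$

Define $y^i=\bar x^i$ and $z^i=(y^i,\ t^i-(x^i)'y^i)$. This decision is feasible and has zero cost at $\xi^i$. Direct substitution gives

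$$h(z^j;\xi^i)+h(z^i;\xi^j)=(x^i-x^j)'(y^i-y^j). \tag{6}$$

If $x^i\ne x^j$, apply Proposition 4(a) to $a=x^i-x^j$, which has $|\tilde a_p|\le12$. If $x^i=x^j$ and $i\ne j$, then $|h(z^j;\xi^i)|=|t^i-t^j|\ge2$. In both cases,

$$|h(z^j;\xi^i)|+|h(z^i;\xi^j)|\ge\sigma:=\frac1{144s}\qquad(i\ne j). \tag{7}$$

Put $\rho=\sigma/(27s)$. We now define $w=z^*(\zeta)$ for an arbitrary scenario $\zeta=(x,t)$ with coordinates $u_p$.

*Case 1: $|u_p|>T$ for some $p$.* Suppose $u_p>T$; the other sign is symmetric. If $t-x'y=T$ for some $y$ in the cube, then $(y,T)$ has zero cost. If not, then $t-x'y>T$ on the whole cube, because this holds at $y=\mathbf e_p$. In either event some optimal decision has $\tau=T$, and we select it. By (5), its regret at every point of $X$ is at least 1.

*Case 2: all $|u_p|\le T$, and some $u_p$ is farther than $\rho$ from $\Lambda$.* Select $w=(\mathbf e_p,u_p)$, which has zero cost at $\zeta$. Its regret at every $\xi^i\in X$ is $|u^i_p-u_p|>\rho$.

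*Case 3: all $u_p$ are within $\rho$ of $\Lambda$.* There is a unique $\xi^j\in X$ with $|u_p-u_p^j|\le\rho$ for all $p$. For every $y$ in the cube,

$$|(t-t^j)-(x-x^j)'y|\le\rho+12s\rho\le13s\rho<1. \tag{8}$$

Select $w=(y^j,\ t-x'y^j)$. It is feasible by (5) and (8), has zero cost at $\zeta$, and equals $z^j$ when $\zeta=\xi^j$. For $i\ne j$, inequalities (7) and (8) give

$$2d_S(\xi^i,\zeta)=|h(w;\xi^i)|+|h(z^i;\zeta)|\ge\sigma-26s\rho\ge\rho.$$

It follows that $X$ is $(\rho/2)$-isolated. Finally, divide $x$ by $64K\sqrt s$, $y$ by $24\sqrt s$, and both $t$ and $\tau$ by $1536sK$. Then $X$ and $\mathcal Z$ lie in balls of radius $1/2$, and the cost is divided by $1536sK$. The isolation level becomes $\rho/(3072sK)\ge10^{-8}s^{-3}K^{-1}$. $\square$

### 5.3. Worst-case instances

*Proof of the lower bound in Theorem 2.* If $\ell=0$, apply Propositions 2 and 3(a) with $e=r$. Otherwise put

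$$\ell_1=\min\{\ell,r\},\qquad s_1=\min\{s,r-\ell_1\},\qquad e=r-\ell_1-s_1,$$

so that $\kappa=2\ell_1+2s_1+e$. Consider the cost

$$\tfrac12|t_1-\tau_1-x'y|+\tfrac12\|t_{-1}-\tau_{-1}\|+\tfrac12\|v\|^2-v'\omega,$$

where $x,y\in\mathbb R^{s_1}$, $t_{-1},\tau_{-1}\in\mathbb R^{\ell_1-1}$ and $v,\omega\in\mathbb R^e$. Its three blocks are those of Propositions 5, 3(b) and 3(a), and blocks of dimension zero are omitted. Take the products of their feasible sets, selections and isolated sets. Here and below, unused scenario coordinates do not enter the cost and unused decision coordinates are fixed at zero.

This instance is convex. It lies in $\mathcal T_{\ell,s}$, with

$$b=-v'\omega,\qquad R\xi=t,\qquad A(\xi)z=\tau+(x'y)\mathbf e_1,\qquad\Psi(u)=\tfrac12|u_1|+\tfrac12\|u_{-1}\|.$$

Its divergence is the sum of the nonnegative divergences of the blocks. The product set is therefore $\frac12\cdot10^{-8}(s+1)^{-3}K^{-1}$-isolated. It has at least $K^{s_1+1}K^{\ell_1-1}K^{e/2}=K^{\kappa/2}$ points, so Proposition 2 applies. If $s=0$, every block has unique optimal decisions. $\square$

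The cost (1) has no affine terms in its pieces, so we must homogenize the construction. We must also prevent the reduction from gaining by moving its scenarios toward the origin.

*Proof of the lower bound in Theorem 1.* For $k=1$, take $v,\omega\in\mathbb R^\kappa$, the cost $\frac12(z_0-v'\omega)$, and

$$\mathcal Z=\{(z_0,v):\|v\|\le\tfrac12,\ \tfrac12\|v\|^2\le z_0\le\tfrac12\}.$$

Optimal decisions are unique, and the divergence is half that of Proposition 3(a). Proposition 2 gives the claim.

For $k\ge2$ it suffices to use two pieces. Put $q=\min\{d,d_z\}-1$. Let $(c_1,\mathcal Z_1,z_1^*)$ be the instance of Proposition 5 with $s=q-1$. Denote its divergence by $d_S^1$, its isolated set by $X_1$, and its isolation level by $\epsilon_1=10^{-8}q^{-3}/K$.

For a compact convex set $E\subset[1,3]\times[-\frac32,\frac32]$ chosen below, define

$$\begin{aligned}\mathcal Z&=\{(z_0,v,y,\tau):(z_0,v)\in E,\ (y,\tau)\in z_0\mathcal Z_1\},\\ c(z;\xi_0,x,t)&=z_0-2v\xi_0+|z_0t-\tau\xi_0-x'y|.\end{aligned}$$

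The set $\mathcal Z$ is compact and convex, and the cost has two bilinear pieces. Write $(y,\tau)=z_0\hat z$ with $\hat z=(\hat y,\hat\tau)\in\mathcal Z_1$. Put

$$H(\hat z;\xi)=|t-\hat\tau\xi_0-x'\hat y|,\qquad H^*(\xi)=\min_{\mathcal Z_1}H(\cdot;\xi),\qquad F_\xi(z_0,v)=z_0\big(1+H^*(\xi)\big)-2v\xi_0.$$

The regret of $z$ at $\xi$ is the sum of two nonnegative terms:

$$z_0\big[H(\hat z;\xi)-H^*(\xi)\big]+\big[F_\xi(z_0,v)-\min_EF_\xi\big]. \tag{9}$$

For $\xi_0>0$ we have $H(\hat z;\xi)=\xi_0c_1(\hat z;\hat\xi)$, where $\hat\xi=(x,t)/\xi_0$. In this case we select $\hat z=z_1^*(\hat\xi)$. The first term of (9) then gives

$$d_S(\xi,\zeta)\ge\tfrac14d_S^1(\hat\xi,\hat\zeta)\qquad\text{whenever }\xi_0,\zeta_0\ge\tfrac14. \tag{10}$$

*Case $d_z\le d$, where $\kappa=2q$.* Take $E=\{(z_0,z_0/2):1\le z_0\le3\}$. After eliminating $v$, there are $q+1=d_z$ decision variables. Let $X=\{1\}\times X_1$. For $\xi\in X$ the function $F_\xi$ vanishes on $E$, and we select $z_0=2$.

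If $\zeta_0<1/4$, then $F_\zeta$ has slope at least $3/4$ in $z_0$ along $E$. The selected decision of every $\xi\in X$ thus has regret at least $3/4$ at $\zeta$. If $\zeta_0\ge1/4$, then (10) applies. Hence $X$ is $(\epsilon_1/4)$-isolated, and it has $K^q$ points.

*Case $d_z>d$, where $\kappa=2q+1$.* Take $E=\{(z_0,v):1+v^2\le z_0\le3\}$. There are $q+2\le d_z$ decision variables. Let $X$ consist of the scenarios $\xi_0(1,\hat\xi)$ with $\hat\xi\in X_1$ and $\xi_0=\frac12+j/(2\sqrt K)$ for integers $0\le j\le\sqrt K$. Then $|X|\ge K^{q+1/2}$.

The $v$-coordinate $v_\zeta$ of $z^*(\zeta)$ is the projection of $\zeta_0/(1+H^*(\zeta))$ onto $[-\sqrt2,\sqrt2]$. For $\xi\in X$, the second term of (9) gives $2d_S(\xi,\zeta)\ge(v_\zeta-\xi_0)^2$.

Suppose $d_S(\xi,\zeta)<\epsilon_1/4$, which is less than $1/(32K)$. Then $|v_\zeta-\xi_0|<1/(4\sqrt K)$, and this determines $\xi_0$. It also gives $v_\zeta>1/4$ and hence $\zeta_0>1/4$. By (10), $\hat\xi$ is determined as well. So $X$ is $(\epsilon_1/4)$-isolated.

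In both cases $\|z\|\le4$ on $\mathcal Z$, $\|\xi\|\le2$ on $X$, $\|f\|=1$ and $\|A_j\|\le3$. Dividing decisions by 4, scenarios by 2 and the cost by 28 gives an instance in $\mathcal B_k$. Since $q\le\kappa$, Proposition 2 completes the proof. $\square$

### 5.4. The role of ties

Both classes are preserved when decisions and scenarios are divided by constants, provided the cost is divided by a corresponding constant. In $\mathcal T_{\ell,s}$ one absorbs the resulting factor into $\Psi$. We use this to normalize the instances below.

*Proof of Theorem 3(a).* For $d_z\ge d+1$, the exponents in Theorems 1 and 2 do not depend on $d_z$, and the instances above use at most $d+1$ decision variables. Take one of them, with $\epsilon$-isolated set $\{\xi^i\}$ and decisions $z^i=z^*(\xi^i)$. Setting $\zeta=\xi^j$ in Definition 5 shows that $d_S(\xi^i,\xi^j)\ge\epsilon$ for $i\ne j$.

Choose a unit vector $a$ for which the numbers $\alpha_i=a'\xi^i$ are distinct. Add two decision variables and define

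$$\mathcal Z^+=\operatorname{conv}\{(z^i,\alpha_i,\alpha_i^2)\},\qquad c^+(z,\alpha,\beta;\xi)=c(z;\xi)+\beta-2\alpha\,a'\xi.$$

At the scenario $\xi^i$, the added term is linear and equals $(\alpha_j-\alpha_i)^2-\alpha_i^2$ at the $j$th generating point. Its unique minimizer is thus the $i$th point. That point also minimizes $c(\cdot;\xi^i)$, because $\mathcal Z^+$ projects into $\mathcal Z$. It is therefore the unique optimal decision.

The divergence between $\xi^i$ and $\xi^j$ has increased by $(\alpha_i-\alpha_j)^2$. After normalization by absolute constants, the proof of Proposition 2 applies with the retained scenarios restricted to the sample. $\square$

*Proof of Theorem 3(b).* The idea is that each row locates a scenario at a finer scale than the previous row. Let $K=B^{2^{\ell+1}}$ for an integer $B\ge2$. Put $\epsilon=1/K$ and $\rho_j=\epsilon^{1-2^{-j-1}}$ for $-1\le j\le\ell$. Then $\rho_{-1}=1$ and $\rho_j^2=\epsilon\rho_{j-1}$, and each ratio $\rho_{j-1}/\rho_j$ is an integer at least 2. Define

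$$S=\Big\{\sum_{j=0}^{\ell}4\rho_jn_j:\ n_j\in\mathbb Z,\ 0\le n_j\le\frac{\rho_{j-1}}{16\rho_j}\Big\}.$$

The terms with index at least $j$ sum to at most $\rho_{j-1}/2$, and the earlier terms lie in $4\rho_{j-1}\mathbb Z$. Thus each element of $S$ is within $\rho_{j-1}/2$ of $4\rho_{j-1}\mathbb Z$. Moreover, $S\subset[0,\frac12]\cap4\rho_\ell\mathbb Z$, and different digits give different sums, so $|S|\ge16^{-\ell-1}/\rho_\ell$.

Let $\varphi:\mathbb R\to[-1,1]$ be continuous and 4-periodic, with $\varphi(u)=u$ on $[-1,1]$. For $v\in\mathbb R^s$ and $1\le j\le\ell$, put $\varphi^j(v)=(\varphi(v_p/\rho_{j-1}))_{p\le s}$. The decisions are $\tau\in[-s-2,s+2]^\ell$ and

$$(y^1,\dots,y^\ell,v,\beta)\in Y:=\operatorname{conv}\big\{(\varphi^1(v),\dots,\varphi^\ell(v),v,\|v\|^2):v\in[-1,1]^s\big\}.$$

The cost at a scenario $(x,t)\in\mathbb R^s\times\mathbb R^\ell$ is

$$\beta-2v'x+\sum_{j=1}^\ell|t_j-\tau_j-x'y^j|.$$

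The term $\beta-2v'x$ has a unique minimizer over $Y$. It is the generating point for which $v$ is the projection of $x$ onto the cube. Let $X=S^s\times\{\epsilon,2\epsilon,\dots,1\}^\ell$. At $\xi^i=(x^i,t^i)\in X$, the unique optimal decision has $v=x^i$ and zero residuals in all rows.

Let $\zeta=(x,t)$ be arbitrary, and take any optimal decision for it. Suppose $2d_S(\xi^i,\zeta)<\epsilon/4$. No $\tau_j$ is at an endpoint of its range, since the regret at $\xi^i$ would then be at least 1. Hence all residuals at $\zeta$ vanish.

The $Y$-component of this decision must minimize $\beta-2v'x$. Otherwise a small step toward the minimizer, with $\tau$ adjusted to keep the residuals zero, would lower the cost. Applying the identity (6) in each row, we get

$$\|v-x^i\|^2+\sum_{j=1}^\ell\big|(x^i-x)'(\varphi^j(x^i)-\varphi^j(v))\big|\le2d_S(\xi^i,\zeta)<\frac\epsilon4.$$

The first term gives $\|v-x^i\|<\rho_0/2$. So $v$ is interior to the cube, and $v=x$.

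Suppose that $\|x-x^i\|<\rho_{j-1}/2$ for some $1\le j\le\ell$. By the choice of $S$, we then have $\varphi^j(x^i)-\varphi^j(x)=(x^i-x)/\rho_{j-1}$. Row $j$ therefore gives

$$\|x-x^i\|^2<\epsilon\rho_{j-1}/4=\rho_j^2/4.$$

By induction $\|x-x^i\|<\rho_\ell/2$, which determines $x^i$. The inequalities $|t^i_j-\tau_j-(x^i)'y^j|<\epsilon/4$ then determine $t^i$. Thus $X$ is $(\epsilon/8)$-isolated for every selection.

Add an independent block from Proposition 3(a) of dimension $d-\ell-s$. The resulting convex problem has $d+s\ell+1$ decision variables. It has a $1/(64K)$-isolated set of at least $16^{-(\ell+1)s}K^{\kappa'/2}$ points.

Consecutive admissible values of $K$ have a ratio bounded in terms of $\ell$. Given any positive integer $K_0$, we can therefore choose an admissible $K$ for which the set has at least $K_0^{\kappa'/2}$ points and $K/K_0$ is bounded in terms of $\ell$ and $s$. After normalization by constants that depend on $\ell$ and $s$, Proposition 2 gives the result. $\square$

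## 6. Conclusion

We determined the worst-case order of the problem-dependent reduction error for normalized piecewise bilinear costs and for two-stage costs with Lipschitz recourse, in fixed dimensions and for all $m<n$. Directions in which the cost is smooth count once in the effective dimension, even when optimal decisions jump. Directions that enter the recourse rows or the technology matrix count twice, and a single row with random coefficients can make every direction count twice.

As with the bounds they improve, our results concern the divergence itself. Passing to optimal values requires a further condition, such as that of Peyrousset and Tran (2026). Two questions remain open. The first is whether the factors $\kappa^{-3}$ and $(s+1)^{-3}$ in the lower bounds can be removed. The second is the exact exponent of continuous reduction for convex problems with $k\ge2$ or $s\ge1$ when ties are broken in the most favorable way. In the range of Theorem 3(b), that exponent lies between $\kappa-s2^{-\ell}$ and $\kappa$.
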